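# Exponential and Quadratic Speed-ups from Inertia in Particle Swarm Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inertia distinguishes memoryless Particle Swarm Optimization (PSO) from Consensus-Based Optimization (CBO), but the mean-field convergence rates show no benefit from it. We prove that it changes the complexity of the finite-particle algorithm. First, a swarm with vanishing friction crosses walls of arbitrary height using polynomially many evaluations in the dimension $d$. On an explicit objective of this kind, CBO needs $e^{cd}$ evaluations, and PSO with any fixed friction needs $e^{c\sqrt d}$. These lower bounds allow arbitrary adaptation of the temperature and of the noise, up to an exponentially large cap on its amplitude. Second, restarted PSO with polynomially many particles reduces the error by a constant factor in $\widetilde O(\sqrt{d\kappa})$ iterations on every smooth strongly convex objective with condition number $\kappa$. This bound extends to nonsmooth and multimodal funnels. The parameters that are optimal for the linearized mean-field dynamics need almost $\kappa$ iterations on a quadratic.

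**Keywords:** particle swarm optimization, inertia, Schur stability, complexity lower bounds, acceleration

## 1 Introduction

This paper asks what a particle swarm gains from having velocities. We consider the problem
$$
x^\star\in\operatorname*{argmin}_{x\in\mathbb R^d}\mathcal E(x)
$$
and the time-discrete PSO model of Borghi, Huang and Kim [3]. For $i=1,\dots,N$,
$$
\begin{cases}
X^i_{n+1}=X^i_n+V^i_{n+1},\\
V^i_{n+1}=(1-\gamma)V^i_n+\lambda(x^\alpha_n-X^i_n)+\tau^i_n\xi^i_n .
\end{cases}\tag{1.1}
$$
The $\xi^i_n$ are independent standard Gaussian vectors, and
$$
x^\alpha_n=\sum_i\pi^i_nX^i_n,\qquad
\pi^i_n=\frac{e^{-\alpha\mathcal E(X^i_n)}}{\sum_je^{-\alpha\mathcal E(X^j_n)}},\qquad
\tau^i_n=\sigma\big(\sigma_0+|x^\alpha_n-X^i_n|\big).\tag{1.2}
$$
Here $\gamma$ is the friction, $1-\gamma$ is the inertia and $\sigma_0$ is the noise floor. The case $\gamma=1$ is CBO.

With the consensus point $x_n^\alpha$ frozen, the characteristic polynomial of (1.1) is $z^2-(2-\gamma-\lambda)z+1-\gamma$. It is Schur stable exactly in the triangle
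$$
0<\gamma<2,\qquad 0<\lambda<4-2\gamma .\tag{1.3}
$$
It is shown in [3] that, for small noise and large $\alpha$, the mean-field dynamics converges geometrically to a neighborhood of $x^\star$ throughout (1.3). The rate does not depend on $\mathcal E$. The linearization contracts fastest at $\gamma=\lambda=1$, where both roots vanish, and its rate degenerates as $\gamma\to0$. By this criterion inertia is a handicap. We show that the ranking can be reversed when the number of particles is polynomial.

### 1.1 Literature review

Classical parameter selection for PSO [14] rests on stability with frozen attractors [5, 17]. The mean-field approach [11, 13] accounts for the interaction and identifies CBO [16] as the zero-inertia limit [4]. The two approaches are combined in [3]. For the kinetic model, [12] proves uniform-in-time propagation of chaos and examines how inertia affects concentration. To our knowledge, no earlier result separates the optimization complexity of PSO from that of CBO.

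With additive noise, mean-field CBO is a moving Gaussian cloud whose mean performs approximate proximal steps [2, 7]. A related gradient interpretation appears in [18]. We use the same picture for the second-order system, where the center of the cloud follows a heavy-ball iteration. This alone does not give acceleration, since no fixed tuning of heavy ball is accelerated on all smooth strongly convex functions [10].

Under higher-order smoothness, [20] accelerates heavy ball through modified energies, obtaining for example $O(\kappa^{3/4})$ iterations for a Lipschitz Hessian. That work is the closest precedent for Section 4.1. Exponentially accurate modified energies go back to [15, 1], and our proof adapts the interpolation and maximum-modulus argument of Gelfreich and Vieiro [9]. Combining random smoothing with an accelerated method is an idea of [6]. For the $(1+1)$ evolution strategy, slow convergence on ill-conditioned quadratics is known from [8].

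### 1.2 Our contribution

The analysis has three main parts.

- **A lower bound throughout the Schur triangle.** In high dimension, relative particle positions are almost orthogonal to any fixed direction. We use this to bound how far a swarm can travel towards a target after its last informative evaluation (Theorem 1).

- **Wall crossing at vanishing friction.** A weakly damped swarm can move by more than its own diameter in each step. It then barely feels a jump of the objective, however high (Theorem 2).

- **Acceleration through the noise floor.** The noise floor makes the effective potential analytic, with dimension-free bounds, even when the objective is not differentiable. This permits very small friction and gives accelerated rates (Theorem 3), which are impossible at $\gamma=\lambda=1$ (Theorem 4).

Together, Theorems 1 and 2 give a continuous objective on which the number of evaluations needed is
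$$
O(d^9)\ \text{ for }\gamma=2d^{-3},\qquad
\ge e^{c_\gamma\sqrt d}\ \text{ for each fixed }\gamma,\qquad
\ge e^{cd}\ \text{ for }\gamma=1 .
$$
Theorems 3 and 4 give a gap of $\sqrt\kappa$ against almost $\kappa$ in the number of iterations.

The upper bounds use (1.1)–(1.2) in a regime where the floor dominates the multiplicative noise. The quadratic gain concerns iterations rather than total evaluations, and its lower bound is proved only at $\gamma=\lambda=1$. As in [3], there are no personal bests.

**Conventions.** The initial swarm is an isotropic Gaussian cloud around a point $x_0$:
$$
X^i_0=x_0+\varsigma_1\xi^i_{-1},\qquad V^i_0=\varsigma_2\xi^i_{-1}+\varsigma_3\xi^i_{-2},
$$
with deterministic scalars $\varsigma_j$. An *adaptive tuning* replaces $\tau^i_n$ and $\alpha$ by arbitrary nonnegative functions of the past. It includes (1.2) as a special case. Objectives are real-valued and measurable. We write $[x]_1$ for the first coordinate of $x$. Constants $c,C$ are absolute unless stated otherwise.

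We use two standard bounds [19] for independent standard Gaussian vectors $Y^i$:
$$
\mathbf P(|Y^1|>\sqrt d+u)\le e^{-u^2/2},\qquad
\mathbf P\Big(\Big\|\frac1N\sum_iY^iY^{i\top}-I\Big\|>C\sqrt{\tfrac{d+u}N}\Big)\le2e^{-u},\tag{1.4}
$$
the second for $N\ge d+u$.

## 2 Splitting the swarm into a center and a cloud

Both upper bounds concern the underdamped regime $(\gamma+\lambda)^2<4\lambda$, where the characteristic roots have modulus $\sqrt{1-\gamma}$. Given $s>0$, choose the floor so that
$$
(\sigma\sigma_0)^2=s^2\,\frac{\gamma\lambda(4-2\gamma-\lambda)}{2-\gamma}.
$$
The stationary solution of
$$
Y^i_{n+1}=(2-\gamma-\lambda)Y^i_n-(1-\gamma)Y^i_{n-1}+s^{-1}\sigma\sigma_0\,\xi^i_n\tag{2.1}
$$
then has standard Gaussian marginals. Take $N$ independent copies. A *run of width $s$ from $x_0$* is (1.1)–(1.2) started at $X^i_0=x_0+sY^i_0$ and $V^i_0=s(Y^i_0-Y^i_{-1})$. Its *center* is defined by $c_{-1}=c_0=x_0$ and
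$$
c_{n+1}-c_n=(1-\gamma)(c_n-c_{n-1})+\lambda(x^\alpha_n-c_n).\tag{2.2}
$$

**Lemma 1.** Let $M\ge1$, $\eta\in(0,1]$ and $\sigma\le\eta\gamma^2/(16M^2)$. On the event that $|Y^i_n|,|\xi^i_n|\le M$ for all $i$ and $0\le n\le T$, we have
$$
X^i_n=c_n+s(Y^i_n+E^i_n),\qquad |E^i_n|\le\eta\qquad(0\le n\le T).
$$

*Proof.* Subtract (2.1) and (2.2) from (1.1). The remainder $E^i$ solves the linear recursion in (2.1), with zero initial data and forcing $s^{-1}\sigma|x^\alpha_n-X^i_n|\xi^i_n$. While all $|E^i_n|\le1$, this forcing has norm at most $4\sigma M^2$, because $x^\alpha_n$ lies in the convex hull of the particles. The impulse response at lag $k$ is at most $(k+1)(1-\gamma)^{k/2}$ in modulus. These bounds sum to at most $4/\gamma^2$, and the claim follows by induction. ∎

## 3 Exponential separation via a last-contact argument

We now study objectives in which a wall separates the starting point from the minimizer. Such walls arise, for example, when infeasible points receive a constant penalty.

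### 3.1 Lower bound at fixed friction

**Assumption 1.** For some $b\in\mathbb R$ and $w\in(0,1]$, the objective equals its supremum outside $K\cup B$, where
$$
K=\{|x|\le2,\ [x]_1\ge b+w/2\},\qquad B=\{|x|\le2,\ [x]_1\le b-w/2\}.
$$
Moreover, $x_0\in K$.

The values on $K$ are otherwise unrestricted. In particular, they may point directly towards $B$.

A *noise sum* is a finite sum $W=\sum_{n,i}\beta^i_n\xi^i_n$ whose scalar coefficients $\beta^i_n$ are determined before the vectors $\xi_n^1,\dots,\xi_n^N$ are drawn. Put $\|W\|_*^2=d\sum(\beta^i_n)^2$, so that $\mathbf E|W|^2=\mathbf E\|W\|_*^2$.

**Lemma 2.** If $\|W\|_*\le e^{A}$ almost surely, with $A\ge1$, then for $\delta\in(0,1]$,
$$
\mathbf P\big(|[W]_1|>\delta(1+|W|)\big)\le CAe^{-c\delta^2d}.
$$

The proof is in Appendix A.

**Theorem 1.** Let Assumption 1 and (1.3) hold, with $d\ge3$. Put $\bar\gamma=\min\{\gamma,2-\gamma\}$ and $Q=1+\lambda/\bar\gamma^2$. Let $\Lambda\ge\log d$ satisfy either
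$$
\Lambda\le c\,w\sqrt{\bar\gamma d}\,/Q,\qquad\text{or}\qquad \gamma=1\ \text{ and }\ \Lambda\le c\,w^2d.\tag{3.1}
$$
Then every adaptive tuning with $N,T,|\varsigma_j|,\tau^i_n\le e^\Lambda$ satisfies
$$
\mathbf P\big(\text{some }X^i_n\text{ or }x^\alpha_n\text{ with }n\le T\text{ lies in }B\big)\le e^{-\Lambda}.
$$

*Proof.* We may assume $T\ge1$.

**Step 1: Separating selection from noise.** Let $\bar X_n$ be the unweighted mean of the particles, and put $F_n=x^\alpha_n-\bar X_n$. The attraction in (1.1) is $\lambda(\bar X_n-X^i_n)+\lambda F_n$, and its last term is common to all particles. By linearity,
$$
X^i_n=x_0+W^i_n+\lambda\sum_{l<n}\Gamma_{n-l}F_l,\qquad \Gamma_k=\sum_{0\le j<k}(1-\gamma)^j.\tag{3.2}
$$
Here $x_0+W^i$ solves the system with the same noise increments and with $F$ replaced by zero. Thus $W^i_n$ is a noise sum, and so is $W^0_n:=N^{-1}\sum_iW^i_n$.

The impulse responses of the mean and of the deviations from it are bounded by $k+1$ at lag $k$. Hence $\|W^i_n\|_*\le e^{C\Lambda}$. By Chebyshev's inequality, for a suitable $C_1$ and outside an event of probability $e^{-\Lambda}/2$,
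$$
|W^i_n|\le e^{C_1\Lambda}\qquad(0\le i\le N,\ n\le T).\tag{3.3}
$$

**Step 2: A finite family of noise sums.** Set $\delta=w/(17Q)$ and $C_2=C_1+10$. Let $q=1$ in the second case of (3.1), and $q=\lceil C_2\Lambda/\bar\gamma\rceil$ in the first. Let $\mathcal W$ consist of all $W^j_n$ and all vectors
$$
W^j_n-W^i_m+\sum_{l=(m-q+1)_+}^{m}\phi_l\,(W^{i_l}_l-W^0_l).
$$
Here $m\le n\le T$, the upper indices are arbitrary, and $\phi_l\in e^{-C_2\Lambda}\mathbb Z\cap[-5T,5T]$.

The family has at most $e^{Cq\Lambda}$ members, each with $\|W\|_*\le e^{C\Lambda}$. Taking $c$ small in (3.1) makes $\delta^2d$ exceed any prescribed multiple of $q\Lambda$. In particular, $\delta\ge1/d\ge e^{-\Lambda}$. By Lemma 2, outside an event of probability $e^{-\Lambda}/2$,
$$
|[W]_1|\le\delta(1+|W|)\qquad\text{for all }W\in\mathcal W.\tag{3.4}
$$
From now on we assume (3.3) and (3.4).

**Step 3: The selection force.** Consider a time $l$ at which no particle lies in $B$. Particles outside $K$ all have the same weight, and those in $K$ have at least that weight. Therefore
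$$
x^\alpha_l=(1-\vartheta_l)\bar X_l+\vartheta_l\hat x_l,
$$
where $\vartheta_l\in[0,1]$ and $\hat x_l$ is a convex combination of the particles in $K$. If there are none, then $\vartheta_l=0$ and $F_l=0$.

Otherwise, choose a particle $i_l$ in $K$ and put $r_l=\hat x_l-X^{i_l}_l$. The difference of two particles at time $l$ belongs to $\mathcal W$, and it has norm at most $4$ if both lie in $K$. Consequently,
$$
F_l=\vartheta_l\,(W^{i_l}_l-W^0_l+r_l),\qquad |r_l|\le4,\qquad |[r_l]_1|\le5\delta.\tag{3.5}
$$

**Step 4: The last contact with $K$.** Suppose that $n\le T$ is the first time a particle, say $j$, lies in $B$. If no particle has visited $K$ earlier, then $W^j_n=X^j_n-x_0$. This vector has norm at most $4$ and first coordinate of modulus at least $w$, which contradicts (3.4).

Otherwise, let $m<n$ be the last time a particle, say $i$, lies in $K$. Put $\Delta=X^j_n-X^i_m$, so that $|\Delta|\le4$ and $|[\Delta]_1|\ge w$. By (3.2) and (3.5),
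$$
\Delta=W^j_n-W^i_m+\sum_{l\le m}\phi_l\,(W^{i_l}_l-W^0_l+r_l),\qquad
\phi_l=\lambda\vartheta_l(\Gamma_{n-l}-\Gamma_{m-l}).
$$
The coefficients satisfy
$$
\sum_l|\phi_l|\le Q,\qquad |\phi_l|\le5T|1-\gamma|^{m-l}.\tag{3.6}
$$
In the terms involving $W^{i_l}_l-W^0_l$, discard those with $m-l\ge q$ and round the other coefficients to the grid of Step 2. By (3.3), the total error is at most $20T^2e^{-10\Lambda}\le\delta$.

We obtain $\Delta=W+\rho$, with $W\in\mathcal W$, $|\rho|\le4Q+\delta$ and $|[\rho]_1|\le5\delta Q+\delta$. Now (3.4) gives
$$
w\le\delta(6+4Q)+5\delta Q+\delta\le16\delta Q<w,
$$
a contradiction. So no particle enters $B$.

Finally, suppose that $x^\alpha_n=\bar X_n+F_n\in B$. Repeat this step with $j=0$ and with $m\le n$ the last contact time. The coefficient $\phi_l$ acquires the extra term $\vartheta_l\mathbf 1_{l=n}$. The bounds (3.6) still hold, so the same contradiction follows. ∎

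**Remark 1.** Without the cap on $\tau^i_n$, the theorem applies up to the first time an amplitude exceeds $e^\Lambda$, as one sees by truncating the amplitudes.

### 3.2 Crossing walls at vanishing friction

The upper bound holds for curved walls of any height, placed on any smooth strongly convex function.

**Assumption 2.** Let $f,f_1,g\in C^2(\mathbb R^d)$ satisfy
$$
I\preceq\nabla^2f\preceq LI,\qquad |\nabla f_1|,\|\nabla^2f_1\|\le L,\qquad |\nabla g|,\|\nabla^2g\|\le1 .
$$
Let $x^\star$ minimize $f$, let $|x_0-x^\star|\le1$, and let $\Omega$ be the $1$-neighborhood of $\{f\le f(x_0)\}$. For an offset $b$ and a half-width $w$, assume that on $\Omega$,
$$
\mathcal E=f\ \text{ where }|g-b|\ge w,\qquad \mathcal E=f_1\ \text{ where }|g-b|\le w-d^{-4}.
$$
Elsewhere $\mathcal E$ is arbitrary.

No bound is imposed on the height $f_1-f$.

**Theorem 2.** For $L\ge1$ and $\varepsilon\in(0,1)$, there are $w_0,d_0>0$ with the following property. Given $d\ge d_0$ and $f,g,x_0$ as above, there is a set of offsets of Lebesgue measure at most $\varepsilon$ outside which the following holds whenever Assumption 2 is satisfied with $w\le w_0$.

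Consider a run of width $s=d^{-4}$ from $x_0$, with
$$
\gamma=2d^{-3},\quad\lambda=1,\quad\alpha=d^2,\quad N=d^6,\quad0<\sigma\le d^{-11},\quad
T=\Big\lceil d^3\log\frac{4(L+1)}{\varepsilon^2}\Big\rceil .
$$
With probability at least $1-e^{-cd}$, all particles satisfy $|X^i_T-x^\star|\le\varepsilon$.

*Proof.* Take $x^\star=0$ and $f(0)=0$, and put $h=d^{-3}$. In this proof $C$ and $O(\cdot)$ may depend on $L$ and $\varepsilon$, and $o(\cdot)$ refers to $d\to\infty$.

**Step 1: The force on the center.** Apply (1.4) and Lemma 1 with $M=2\sqrt d$ and $\eta=d^{-3}$. With probability at least $1-e^{-cd}$, the offsets $Z_i=X^i_n-c_n$ satisfy, for all $n\le T$,
$$
|Z_i|+d^{-4}\le\ell:=4d^{-7/2},\qquad |\bar Z|=O(d^{-13/2}),\qquad
\Big\|\frac1N\sum_iZ_iZ_i^\top-s^2I\Big\|=o(s^2).
$$
Call step $n$ *outer* if $|g(c_n)-b|\ge w+\ell$, *inner* if $|g(c_n)-b|\le w-\ell$, and an *edge step* otherwise.

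Suppose that the swarm lies in $\Omega$. At an outer step all particles see $f$. Since $\alpha\ell\to0$,
$$
N\pi^i_n=1-\alpha\nabla f(c_n)\cdot(Z_i-\bar Z)+O(\alpha^2\ell^2).
$$
We have $\alpha s^2=h^2$ and $\alpha^2\ell^3+|\bar Z|=o(h^2)$. It follows that
$$
x^\alpha_n-c_n=-h^2\nabla f(c_n)+o(h^2).
$$
At an inner step the same holds with $f_1$. At an edge step we use only $|x^\alpha_n-c_n|\le\ell$. With $p_n=(c_n-c_{n-1})/h$, equation (2.2) becomes
$$
p_{n+1}=p_n-h\big(2p_n+\nabla f(c_n)\big)+e_n,\qquad c_{n+1}=c_n+hp_{n+1}.\tag{3.7}
$$
The error $|e_n|$ is $o(h)$ at outer steps, $O(h)$ at inner steps and $O(d^{-1/2})$ at edge steps.

**Step 2: The unobstructed trajectory.** Let $\ddot y+2\dot y+\nabla f(y)=0$, with $y(0)=x_0$ and $\dot y(0)=0$. The energy $f(y)+\frac12|\dot y|^2$ decreases. Hence $f(y)\le f(x_0)$, and the first three derivatives of $y$ are $O(1)$.

By strong convexity, $J=f(y)+\frac12|y+\dot y|^2$ satisfies $\dot J\le-J$. Therefore $|y(t)|^2\le(L+1)e^{-t}$, and $|y(Th)|\le\varepsilon/2$.

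**Step 3: Most walls are crossed transversally.** Let $\psi=g\circ y$ on $[0,Th]$, so that $|\psi''|\le C$. Fix a small $v>0$. Exclude the offsets $b$ for which some $t$ satisfies both $|\psi(t)-b|\le v^2$ and $|\psi'(t)|\le v$.

Divide $[0,Th]$ into $O(1/v)$ intervals of length at most $v$. On an interval containing a point with $|\psi'|\le v$, the oscillation of $\psi$ is $O(v^2)$. The excluded set thus has measure $O(v)$, which is at most $\varepsilon$ for small $v$.

For any other $b$, we have $|\psi'|>v$ on $\mathcal I=\{t:|\psi(t)-b|\le v^2\}$. The sign of $\psi'$ alternates between successive components of $\mathcal I$. Since $|\psi''|\le C$, there are $O(1/v)$ components.

**Step 4: Bootstrap.** Suppose that
$$
|c_l-y(lh)|+|p_l-\dot y(lh)|\le v^3\qquad\text{for all }l\le n,\tag{3.8}
$$
which holds for $n=0$. Then the swarm lies in $\Omega$ at these times. If $w+\ell\le v^3$, every inner or edge step $l\le n$ has $lh\in\mathcal I$. Moreover, for $1\le l\le n$,
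$$
g(c_l)-g(c_{l-1})=h\big(\psi'(lh)+O(v^3+h)\big).
$$
On each component of $\mathcal I$, the sequence $g(c_l)$ is therefore monotone, with increments of size at least $vh/2$. For large $d$ this exceeds $2\ell$. Each component thus contains at most two edge steps and at most $1+4w/(vh)$ inner steps. Hence
$$
\sum_{l\le n}|e_l|\le Cw/v^2+o(1).
$$
The scheme (3.7) without $e_n$ has local error $O(h^2)$ along $y$. By the discrete Grönwall inequality, the left side of (3.8) at time $n+1$ is at most $Cw/v^2+o(1)$.

Choose $w_0$ to be a small multiple of $v^5$, and then choose $d_0$ large. This closes the induction. Finally, $|X^i_T|\le\varepsilon/2+v^3+\ell\le\varepsilon$. ∎

**Corollary 1 (Exponential separation).** There are constants $b\in[\frac13,\frac23]$ and $w\in(0,\frac1{10}]$ such that the following holds for all large $d$. Let $x_0=(1,0,\dots,0)$ and
$$
\mathcal E(x)=\min\Big\{2,\ \tfrac12|x|^2+2d^4\big(w-|[x]_1-b|\big)_+\Big\}.
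$$
Consider the task of bringing a particle or the consensus point within distance $1/4$ of the global minimizer $0$.

1. The tuning of Theorem 2 succeeds with probability at least $1-e^{-cd}$, using $O(d^9)$ evaluations.
2. If $\gamma=1$, every adaptive tuning whose evaluation budget and amplitudes are at most $e^{cd}$ succeeds with probability at most $e^{-cd}$. This is uniform in $\lambda\in(0,2)$.
3. For each fixed $\gamma\in(0,2)$, the same holds uniformly in $\lambda\in(0,4-2\gamma)$, with $cd$ replaced by $c_\gamma\sqrt d$.

*Proof.* Apply Theorem 2 with $f=|x|^2/2$, $f_1=2$, $g=[x]_1$ and $\varepsilon=1/4$. The excluded offsets cannot cover $[\frac13,\frac23]$. They can be chosen independently of $d$, since $\psi$ does not depend on $d$ and Step 3 can be carried out on a fixed interval containing $[0,Th]$. Assumption 1 holds once $d^{-4}\le w/2$, and $B$ contains the target ball. Parts 2 and 3 follow from Theorem 1. ∎

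**Remark 2.** This objective is continuous, has a unique minimizer, and satisfies the inverse continuity assumption of [3]. The mean-field convergence theorem of that paper therefore applies to it, including at $\gamma=1$. The separation is a finite-particle effect. Theorem 1 also shows that polynomial cost, with polynomially bounded amplitudes, forces $\bar\gamma=O\big((\log^2d/d)^{1/5}\big)$.

## 4 Acceleration via a modified energy

We next show that inertia also helps on the standard classes of convex optimization. The following assumption describes the objective at an error level $t>0$. Additive constants in $\mathcal E$ are immaterial.

**Assumption 3.** There are a locally Lipschitz $f\ge0$ with $f(x^\star)=0$, a constant $\theta\in(0,1]$ and radii $0<r\le R$ such that, with $D=\sqrt d\,R/r$:

1. $\nabla f(x)\cdot(x-x^\star)\ge\theta f(x)$ almost everywhere;
2. $|\nabla f|\le(t+f)/r$ almost everywhere, and $|x-x^\star|\le R$ whenever $f(x)\le t$;
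3. $|\mathcal E-f|\le c_\theta(t+f)/D$, for a sufficiently small constant $c_\theta$.

Convex and star-convex functions satisfy the first condition with $\theta=1$. The perturbation in the third condition is arbitrary, so $\mathcal E$ may have infinitely many local minima.

### 4.1 Energy conservation

For a measurable $\omega:\mathbb R^d\to(0,1]$ and a standard Gaussian vector $Y$, define
$$
P(x)=\mathbf E\,\omega(x+Y),\qquad U=-\log P,\qquad H(x,p)=U(x)+\tfrac12|p|^2 .
$$
Since $\nabla P(x)=\mathbf E[\omega(x+Y)Y]$, the weighted mean of a unit Gaussian cloud centered at $x$ is $x-\nabla U(x)$. Without friction, and with $\lambda=h^2$, the center therefore follows the invertible map
$$
\Phi(x,p)=(x+hp',p'),\qquad p'=p-h\nabla U(x).
$$
To work at very small friction, we need this map to create almost no energy.

**Lemma 3.** Let $k\ge1$ be an integer and let $0<h\le c/k$. There is a function $\widetilde H$ such that, on $\{H\le8\}$,
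$$
|\nabla U|\le C,\qquad |\widetilde H-H|+|\nabla_p(\widetilde H-H)|\le Ck^3h,\qquad |\widetilde H\circ\Phi-\widetilde H|\le Ce^{-k}.
$$
Also $|H\circ\Phi-H|\le Ch$ there. The constants do not depend on $d$ or $\omega$.

The proof is in Appendix A.

### 4.2 Convergence towards the minimizer

Fix a small $\epsilon_0=\epsilon_0(\theta)$, and set
$$
a=\epsilon_0/D,\qquad k=\lceil C_\theta\log(eD)\rceil,\qquad h=\epsilon_0/k^3,\qquad \eta=c\,\epsilon_0a .
$$
Here $C_\theta$ is large enough that $e^{-k}\le\epsilon_0ah$. The constant in Assumption 3 is $c_\theta=c\epsilon_0^2$.

**Theorem 3.** Let Assumption 3 hold and let $f(x_0)\le t$. Consider a run of width $s=\epsilon_0r/\sqrt d$ from $x_0$, with $\alpha=1/t$, $\lambda=h^2$ and $\gamma=2ah$. Put
$$
T_0=\Big\lceil\frac{12}{\theta ah}\Big\rceil=O_\theta\big(D\log^3(eD)\big).
$$
Let $T\ge T_0$ and $\delta\in(0,\frac12)$, and suppose that
$$
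N\ge C'_\theta D^2\Big(d\log(eD)+\log\frac T\delta\Big),\qquad
0<\sigma\le\frac{c\,\eta\gamma^2}{d+\log(NT/\delta)}.
$$
Then, with probability at least $1-\delta$,
$$
f(x^\alpha_n)\le t/2\qquad\text{for all }T_0\le n\le T.
$$

*Proof.* Translate and rescale so that $x^\star=0$ and $s=t=1$. Then $R=1/a$ and $r=\sqrt d/\epsilon_0$. Take $\omega=e^{-f}$ in Section 4.1.

**Step 1: The effective potential.** By Assumption 3, both $\omega$ and $f\omega$ are $(\epsilon_0/\sqrt d)$-Lipschitz. Hence $|P-\omega|\le\epsilon_0$, and
$$
-x\cdot\nabla P(x)=-\mathbf E\big[(x+Y)\cdot\nabla\omega(x+Y)\big]+\mathbf E\big[Y\cdot\nabla\omega(x+Y)\big]\ge\theta f(x)\omega(x)-2\epsilon_0 .
$$
On $\{U\le8\}$ it follows that
$$
|U-f|\le C\epsilon_0,\qquad x\cdot\nabla U\ge\theta U-C\epsilon_0.\tag{4.1}
$$

**Step 2: The finite-particle force.** Take an $\eta$-net of the ball of radius $3/a$, with at most $(9/(a\eta))^d$ points. For fixed $x$ and a unit vector $u$, the variables $\omega(x+Y)$ and $\omega(x+Y)\,Y\cdot u$ are subgaussian with an absolute constant.

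Apply Hoeffding's inequality, with a union bound over this net, a $\frac12$-net of the sphere, and the times $n\le T$. With probability at least $1-\delta/2$, at all net points and times,
$$
\Big|\frac1N\sum_i\omega(x+Y^i_n)-P(x)\Big|+\Big|\frac1N\sum_i\omega(x+Y^i_n)Y^i_n-\nabla P(x)\Big|\le\eta .
$$
By (1.4) and Lemma 1, outside a further event of probability $\delta/2$, we also have $\|N^{-1}\sum_iY^i_nY^{i\top}_n\|\le4$ and $|E^i_n|\le\eta$.

Suppose that $|c_n|\le3/a$, and let $x$ be the nearest net point. Assumption 3 gives $|e^{-\mathcal E}-\omega|\le2\eta$, so
$$
|e^{-\mathcal E(X^i_n)}-\omega(x+Y^i_n)|\le4\eta.
$$
The functions $P$ and $\nabla P$ are $1$-Lipschitz. By the covariance bound, the averaged numerator and denominator of $x^\alpha_n-c_n$ are therefore within $C\eta$ of $\nabla P(c_n)$ and $P(c_n)$. If also $U(c_n)\le6$, our choice of $\eta$ yields
$$
x^\alpha_n-c_n=-\nabla U(c_n)+e_n,\qquad|e_n|\le\epsilon_0a.\tag{4.2}
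$$

**Step 3: Dissipation.** Let $p_n=(c_n-c_{n-1})/h$, and define
$$
J(x,p)=a\,x\cdot p+a^2|x|^2,\qquad \mathcal V=H+J.
$$
A subscript $n$ denotes evaluation at $(c_n,p_n)$. Completing squares gives $\mathcal V\ge H/2$ and $\mathcal V\ge a^2|x|^2/2$. Thus (4.2) applies whenever $\mathcal V_n\le3$, and then
$$
(c_{n+1},p_{n+1})=\Phi\big(c_n,\ p_n-2ahp_n+he_n\big).
$$
For small $\epsilon_0$, all the points involved lie in $\{H\le8\}$. Lemma 3 gives
$$
\widetilde H_{n+1}-\widetilde H_n=ah\big(-2|p_n|^2+O(\epsilon_0)\big).\tag{4.3}
$$
Direct expansion gives
$$
\frac{J_{n+1}-J_n}{ah}=(1+ah)|p_{n+1}|^2-c_n\cdot\nabla U(c_n)+c_n\cdot e_n+2a\,c_n\cdot(p_{n+1}-p_n).
$$
Since $a|c_n|\le3$ and $|p_{n+1}-p_n|\le Ch$, the right side equals $|p_n|^2-c_n\cdot\nabla U(c_n)+O(\epsilon_0)$. Adding (4.3) and using (4.1), we obtain
$$
(\widetilde H+J)_{n+1}-(\widetilde H+J)_n\le ah\,(-\theta H_n+C\epsilon_0).\tag{4.4}
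$$

**Step 4: Induction over time windows.** Suppose that $\mathcal V_m\le5/2$, as holds for $m=0$. We consider only times up to $T$. Since $2T_0ah\le26/\theta$ and $|\widetilde H-H|\le C\epsilon_0$, induction using (4.4) gives
$$
\mathcal V_n\le5/2+C\epsilon_0/\theta\le3\qquad(m\le n\le m+2T_0).
$$
Summing (4.4) over the first $T_0$ of these steps gives $\theta ah\sum H_n\le3$. Hence $H_n\le1/4$ at one of them. By (4.3),
$$
H_n\le1/4+C\epsilon_0/\theta\le1/3\qquad(m+T_0\le n\le m+2T_0).
$$
At these times $f(c_n)\le1/3+C\epsilon_0$, so $a|c_n|\le1$ and $\mathcal V_n\le\frac13+\sqrt{2/3}+1<\frac52$. The argument can therefore be repeated from $m+T_0$.

Finally, $|x^\alpha_n-c_n|\le C$ by (4.2), and $\omega$ is $\epsilon_0$-Lipschitz. Thus $f(x^\alpha_n)\le1/3+C\epsilon_0\le1/2$. ∎

**Corollary 2 (Accelerated rates).** Let $f$ satisfy the first condition of Assumption 3, and let $f(x_0)\le t_0$. Perform runs of length $T_0$ at the levels $t=t_0,t_0/2,\dots$, starting each from the last consensus point of the previous one. Suppose that the third condition holds at each level used, as it does for $\mathcal E=f$. Then $f\le\varepsilon$ is reached with high probability within the following number of iterations.

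| Hypothesis on $f$ | Iterations |
|---|---|
| $L$-Lipschitz gradient, $f\ge\frac\mu2\lvert x-x^\star\rvert^2$, $\kappa=L/\mu$ | $\widetilde O\big(\sqrt{d\kappa}\big)\log(t_0/\varepsilon)$ |
| $L$-Lipschitz gradient, $\{f\le t_0\}\subset B(x^\star,R)$ | $\widetilde O\big(R\sqrt{dL/\varepsilon}\big)$ |
| $G$-Lipschitz, $\{f\le t_0\}\subset B(x^\star,R)$ | $\widetilde O\big(\sqrt d\,GR/\varepsilon\big)$ |

Here $\varepsilon\le t_0/2$, and $\widetilde O$ hides logarithms and constants depending on $\theta$. Each run uses $\widetilde O(dD^2)$ particles.

*Proof.* In the smooth cases $|\nabla f|^2\le2Lf$, so we may take $r=\sqrt{2t/L}$. In the first case we also take $R=\sqrt{2t/\mu}$. In the Lipschitz case we take $r=t/G$. Apply Theorem 3, dividing the failure probability among the levels, and sum the run lengths. ∎

### 4.3 Lower bound at the mean-field optimal parameters

At $\gamma=\lambda=1$ the update is $X^i_{n+1}=x^\alpha_n+\tau^i_n\xi^i_n$. Restarts are then a special case of adaptive tuning. Write $x=(y,z)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, with $d_2=\lfloor d/2\rfloor$.

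**Theorem 4.** Let $d\ge8$, $\kappa\ge1$ and $\mathcal E(y,z)=\frac\kappa2|y|^2+\frac12|z|^2$. Start from $x_0=(0,z_0)\ne0$ with $\gamma=\lambda=1$. For every adaptive tuning and every $T\ge1$,
$$
\mathbf P\Big(\min_{n\le T}\mathcal E(x^\alpha_n)\le\tfrac1{16}\mathcal E(x_0)\Big)\le\frac14+CT\Big(\frac{d^2N^{9/d}}\kappa\Big)^{1-3/d}.
$$

For instance, if $d=\lceil\log\kappa\rceil$ and $N$ is polynomial in $\kappa$, success with probability $1/2$ takes $\Omega(\kappa/\log^2\kappa)$ iterations. Corollary 2 needs $\widetilde O(\sqrt\kappa)$.

*Proof.* **Step 1: One update is almost isotropic in $z$.** Condition on the past. Let $(y,z)$ be the current consensus point, or $x_0$ at the initial sampling. Write the new particles as $(y+\tau_i\chi_i,\ z+b_i)$, where $b_i=\tau_i\zeta_i$ and $\chi_i,\zeta_i$ are standard Gaussian. For $v\in[0,1]$, define
$$
\pi_i(v)\propto\exp\Big(-\alpha\big(\tfrac\kappa2|y+\tau_i\chi_i|^2+v\,z\cdot b_i+\tfrac12|b_i|^2\big)\Big),\qquad A(v)=\sum_i\pi_i(v)b_i .
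$$
The next $z$-component is $z+A(1)$, and the law of $A(0)$ is rotation invariant. With $\Xi=\max_i|\zeta_i|^2$, differentiation gives
$$
|A'(v)|\le\alpha|z|\sum_{i<j}\pi_i\pi_j|b_i-b_j|^2\le2|z|\,\Xi\sum_i\alpha\tau_i^2\pi_i(1-\pi_i).
$$
For $\tau_i>0$, put $u_i=y/\tau_i+\chi_i$. Then
$$
\alpha\tau_i^2\pi_i(1-\pi_i)=-\kappa^{-1}|u_i|^{-2}\,u_i\cdot\nabla_{\chi_i}\pi_i .
$$
Gaussian integration by parts, valid since $d_1\ge3$, yields
$$
\mathbf E[\alpha\tau_i^2\pi_i(1-\pi_i)\mid\zeta]=\kappa^{-1}\mathbf E[\pi_iS_i\mid\zeta],\qquad S_i=\frac{d_1-2-u_i\cdot\chi_i}{|u_i|^2}.
$$
The weights sum to one, and the $S_i$ are independent of $\zeta$. Therefore
$$
\mathbf E|A(1)-A(0)|\le2\kappa^{-1}|z|\ \mathbf E\Xi\ \mathbf E\max_i|S_i| .
$$

Bounding the Gaussian density by its maximum gives $\mathbf P(|u_i|\le\rho)\le\rho^{d_1}$. Hence $\mathbf E|u_i|^{-d_1/2}\le2$. Since $|S_i|\le(d_1+1)|u_i|^{-2}+|\chi_i|^2$, the $L^{d_1/4}$ norm of $S_i$ is at most $Cd$. It follows that $\mathbf E\max_i|S_i|\le CdN^{8/d}$. Using the $L^d$ norm in the same way gives $\mathbf E\Xi\le CdN^{1/d}$. Thus
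$$
\mathbf E|A(1)-A(0)|\le\beta|z|,\qquad\beta=Cd^2N^{9/d}/\kappa .
$$
We may assume $\beta\le1$, since otherwise the theorem is trivial.

**Step 2: A superharmonic potential.** The functions
$$
\Psi(z)=\min\{1,|z_0|/(4|z|)\}\qquad\text{and}\qquad|z|^{2-d_2}
$$
are superharmonic. For $z\neq0$, rotation invariance gives
$$
\mathbf E\Psi(z+A(0))\le\Psi(z),\qquad\mathbf P\big(|z+A(0)|\le\rho|z|\big)\le\rho^{d_2-2}.
$$
Moreover, $\Psi(z'+e)-\Psi(z')\le|e|/|z'|$. Choosing $\rho=\beta^{1/(d_2-1)}$ and using $d_2-1\ge d/3$, we find
$$
\mathbf E\Psi(z+A(1))\le\Psi(z)+\rho^{d_2-2}+\beta/\rho\le\Psi(z)+2\beta^{1-3/d}.
$$
Initially $\Psi=1/4$, whereas the event in the theorem forces $\Psi$ to reach $1$. Optional stopping completes the proof. ∎

## A Proofs of the auxiliary lemmas

*Proof of Lemma 2.* Realize the $\xi^i_n$ as increments of independent Brownian motions. Then $W$ is the terminal value of a continuous martingale whose bracket is a scalar multiple of $I$. After a time change, $W=\mathsf B_v$, where $\mathsf B$ is a $d$-dimensional Brownian motion and $v=\|W\|_*^2/d$.

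Put $v_j=2^j/d$ for $0\le j\le\lceil3A\rceil$. Apply Doob's inequality to exponentials of the martingales $[\mathsf B_u]_1$ and $|\mathsf B_u|^2-du$. For each $j$, outside an event of probability $Ce^{-c\delta^2d}$,
$$
\sup_{u\le v_j}|[\mathsf B_u]_1|\le\tfrac12\delta\,2^{j/2},\qquad
\sup_{u\le v_j}\big||\mathsf B_u|^2-du\big|\le\tfrac14\,2^j .
$$
Assume these bounds for all $j$. If $v\le v_0$, then $|[W]_1|\le\delta$. If $v_j/2<v\le v_j$, then $|W|\ge2^{j/2}/2$, and so $|[W]_1|\le\delta|W|$. ∎

*Proof of Lemma 3.* **Step 1: Analyticity.** Extend the dot product bilinearly to $\mathbb C^d$. The function
$$
P(x+\zeta)=\mathbf E\big[\omega(x+Y)e^{\zeta\cdot Y-\zeta\cdot\zeta/2}\big]
$$
is entire in $\zeta$. By Cauchy–Schwarz,
$$
|P(x+\zeta)-P(x)|\le(e^{|\zeta|^2}-1)^{1/2}.
$$
If $U(x)\le8$, then $U$ therefore extends holomorphically, with $|U|\le9$, to the complex ball of radius $e^{-8}/4$ around $x$. Cauchy's estimate along complex lines gives $|\nabla U|\le C$ on the ball of half that radius.

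Fix $(x,p)$ with $H(x,p)\le8$, and write $(x_j,p_j)=\Phi^j(x,p)$. Allow the step $h$ to be complex, with $|h|\le h_0=c_0/k$. For small $c_0$, induction shows that the iterates with $|j|\le k+1$ are holomorphic in $h$ and satisfy
$$
|x_j-x|+|p_j-p|\le C|j||h|.\tag{A.1}
$$
The same holds after a complex perturbation of $p$ of norm at most $1$. The case $j=1$ gives $|H\circ\Phi-H|\le Ch$.

**Step 2: An almost exact chain rule.** The central difference weights
$$
\nu_j=\frac{(-1)^{j+1}(k!)^2}{j\,(k-j)!\,(k+j)!}
$$
satisfy $\sum_{j=1}^k\nu_j(q(j)-q(-j))=q'(0)$ for all polynomials $q$ of degree at most $2k$. This follows by differentiating the Lagrange interpolation formula. In particular $\sum_j2j\nu_j=1$, and clearly $|\nu_j|\le1/j$. Define
$$
\mathcal R=\sum_{j=1}^k\nu_j\big[U(x_j)-U(x_{-j})-\nabla U(x)\cdot(x_j-x_{-j})\big].
$$

We have $x_{j+1}-2x_j+x_{j-1}=-h^2\nabla U(x_j)$. By induction on $m$, the coefficient of $h^m$ in $x_j-x$ is a polynomial in $j$ of degree at most $m$ that vanishes at $j=0$. Hence the coefficient of $h^m$ in
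$$
U(x_j)-U(x)-\nabla U(x)\cdot(x_j-x)
$$
is a polynomial of degree at most $m$ that is divisible by $j^2$. The difference formula annihilates it for $m\le2k$.

Thus $\mathcal R$ vanishes to order $2k+1$ at $h=0$. It is bounded by $Ck$ on $|h|\le h_0$. The Schwarz lemma gives $|\mathcal R|\le Ck\,4^{-2k-1}\le Ce^{-k}$ for $|h|\le h_0/4$.

**Step 3: Telescoping.** Since $-h\nabla U(x)=p_1-p_0$ and $x_j-x_{-j}=h\sum_{l=1-j}^jp_l$, we can write
$$
\mathcal R=\sum_{j=1}^k\nu_j\Big[U(x_j)-U(x_{-j})+\sum_{l=1-j}^j\big(p_1\cdot p_l-p_{1-l}\cdot p_0\big)\Big].
$$
For a function $F$ on phase space, put $\Sigma_m^nF=\sum_{m\le i<n}F\circ\Phi^i$ if $m\le n$, and $\Sigma_m^nF=-\Sigma_n^mF$ otherwise. Then
$$
(\Sigma_m^nF)\circ\Phi-\Sigma_m^nF=F\circ\Phi^n-F\circ\Phi^m .
$$
Consequently, the function
$$
\widetilde H=\sum_{j=1}^k\nu_j\Big[\Sigma_{-j}^{\,j}U+\sum_{l=1-j}^j\Sigma_{1-l}^{\,1}(p_0\cdot p_{l-1})\Big]
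$$
satisfies $\widetilde H\circ\Phi-\widetilde H=\mathcal R$.

At $h=0$ it equals $\sum_j\nu_j(2jU+j\,p\cdot p)=H$. The moduli of its coefficients sum to at most $Ck^2$. By (A.1), each term differs from its value at $h=0$ by at most $Ckh$. Hence $|\widetilde H-H|\le Ck^3h$, also after complex perturbations of $p$ of norm at most $1$. Cauchy's estimate gives the same bound for $\nabla_p(\widetilde H-H)$. ∎
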